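\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\DeclareMathOperator{\Exp}{E}
\DeclareMathOperator{\tr}{tr}

\title{Estimation from Relative Measurements with Markovian Switching
Topology: A Short Proof of Mean Square Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Liao and Barooah on distributed
estimation from noisy relative measurements. The measurement graph
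follows a finite, irreducible and aperiodic Markov chain, the weights
are eventually determined by the current graph, and the noise vector
is wide sense stationary and independent of the chain. The mean and
correlation of the error are shown to converge to limits independent
of the initial estimates if and only if every node is joined to a
reference node in the union of the graphs. With one reference node,
this says that the union is connected. The proof follows the row sums
of a matrix product and then sums a geometric bound. It needs no
spectral theory and no results on jump linear systems. The original
assumption of positive diagonal transition probabilities is removed.
\end{abstract}

\section{Introduction}\label{sec:intro}
We study a network in which node $u$ wants to learn a real number
$x_u$. Only differences can be observed: two nodes $u,v$ that are
neighbors at time $k$ obtain
\begin{equation}\label{eq:meas}
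  \zeta_{u,v}(k)=x_u-x_v+\epsilon_{u,v}(k),
\end{equation}
where $\epsilon_{u,v}(k)$ is noise. Some nodes, the \emph{reference
nodes}, know their own values. Each of the others repeatedly averages
its estimate with the estimates suggested by its current neighbors.
The problem arises in clock synchronization, where $x_u$ is an offset
or the logarithm of a skew, and where the neighbors change because
the nodes move.

Liao and Barooah~\cite{LB} modeled the changing graph as an ergodic
Markov chain with transition probabilities $p_{ij}$, and assumed
$p_{ii}>0$ for all $i$. Their main result~\cite[Theorem 2]{LB} states
that the estimation error is mean square convergent if and only if
the union of the possible graphs is connected. Our aim is to prove
this result by elementary means.

\subsection{Related work}
The only earlier proof of this theorem that we know of is the one
in~\cite{LB}. It has two parts. First, several results on Markov jump
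linear systems~\cite{CFM} reduce the question to the spectral radius
of a matrix indexed by a graph and a pair of nodes. Second, a larger
matrix of the same kind is shown to be irreducible, using Cartesian
and Kronecker products of graphs, and Perron--Frobenius theory is
applied to a principal submatrix. Jump linear systems are also the
tool of Matei, Baras and Somarakis~\cite{MBS}, who treat consensus
with doubly stochastic matrices, and of Cen, Srivastava and
Leonard~\cite{CSL}, who treat noisy leader-follower tracking when
every graph is connected. An algorithm with decreasing gains is
studied in~\cite{LB2}.

The ingredients of our proof are known. Following the growth of a set
of nodes under products of matrices with positive diagonals is
standard in consensus theory; see Jadbabaie, Lin and
Morse~\cite{JLM}. The closest form of this argument is in Ravazzi,
Frasca, Tempo and Ishii~\cite[Lemma 2]{RFTI}, who follow the rows with
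sum less than one in the powers of a single substochastic matrix.
Their paper also treats estimation from relative measurements under
i.i.d.\ updates. Passing from contraction in expectation over a fixed
number of steps to exponential decay is the idea behind the criterion
of Qin, Cao and Anderson~\cite{QCA}. Cheng~\cite[Lemma A.5]{Cheng}
uses it for symmetric matrices in continuous time. The expansion of a
random affine recursion in its past inputs is classical~\cite{Brandt}.
Francq and Zako\"{\i}an~\cite{FZ} apply it to Markov switching
autoregressions under a spectral radius condition.

\subsection{Contribution}
We combine these ideas into a proof that replaces both parts of the
argument in~\cite{LB}. The main simplification is that second moments
need no separate stability analysis. In the maximum norm no update
matrix is expanding, so a product that has norm less than one with
positive probability contracts in mean square. Whether the norm is
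less than one is decided by a growing set of nodes in the original
network. Convergence of the moments then follows term by term from
the solution formula. Apart from dominated convergence and the
Cauchy--Schwarz inequality, we use only two textbook facts about
finite Markov chains.

The shorter proof also gives more. The condition $p_{ii}>0$ is not
needed; the possibility of weakening it was raised
in~\cite[Section 6]{LB}. The limits are identified for wide sense
stationary noise with any correlation in time. Necessity is proved
for every network, while the argument for it
in~\cite[Appendix B]{LB} examines the graph without edges. The
statement of necessity needs one correction: several reference nodes
must be counted as a single node when connectivity is tested
(Remark~\ref{rem:compare}).

Section~\ref{sec:problem} fixes the model, and
Section~\ref{sec:results} states the algorithm and the theorem. The
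whole proof is in Section~\ref{sec:proof}.
Section~\ref{sec:examples} gives examples that explain the
hypotheses. The appendix, which the theorem does not depend on,
recovers the formulas of~\cite{LB} for the limits.

\section{The estimation problem}\label{sec:problem}
The finite node set $\V$ is the disjoint union of a nonempty set
$\V_r$ of reference nodes and a set $\V_b=\{1,\dots,n_b\}$ of nodes
whose values are unknown. The possible measurement graphs are
undirected graphs $\G_1,\dots,\G_N$ on $\V$. The graph at time
$k=0,1,\dots$ is $\G(k)=\G_{\theta(k)}$, and $\Nb_u(k)$ is the set of
neighbors of $u$ in it. At time $k$, node $u$ has access to
$\zeta_{u,v}(k)$ and to the estimate held by $v$, for each
$v\in\Nb_u(k)$.

The \emph{union graph} $\hat\G$ has an edge wherever at least one
$\G_i$ does. The vector $\beps(k)$ lists the noises
$\epsilon_{u,v}(k)$ for which $u\in\V_b$ and $(u,v)$ is an edge of
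$\hat\G$. Entries belonging to edges absent from $\G(k)$ are not used
at time $k$.

\subsection{Relation to skew and offset estimation}
Suppose the clock of node $u$ reads $\tau_u=\alpha_ut+\beta_u$ at
time $t$, with $\alpha_u>0$. Then $\tau_u$ is an affine function of
$\tau_v$, whose slope and intercept two neighbors can estimate. The
logarithm of the slope is $\log\alpha_u-\log\alpha_v$, and the
intercept is $\beta_u-\beta_v+\beta_v(1-\alpha_u/\alpha_v)$. Both
estimates thus have the form~\eqref{eq:meas}, as observed
in~\cite[Section 2.1]{LB}. The second one is biased, so we do not
assume that the noise has zero mean.

\section{Algorithm and results}\label{sec:results}
\subsection{The distributed algorithm}
A reference node keeps $\hat x_u(k)=x_u$. A node $u\in\V_b$ starts
from any estimate, chooses positive weights $w_{vu}(k)$ for
$v\in\Nb_u(k)\cup\{u\}$, and sets
\[
 \hat x_u(k+1)=a_{uu}(k)\hat x_u(k)
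   +\sum_{v\in\Nb_u(k)}a_{uv}(k)\bigl(\hat x_v(k)+\zeta_{u,v}(k)\bigr),
 \qquad
 a_{uv}(k):=\frac{w_{vu}(k)}{\sum_{v'\in\Nb_u(k)\cup\{u\}}w_{v'u}(k)}.
\]
This is the algorithm of~\cite{LB}. The coefficients used by a node
are positive and add up to one. No symmetry is assumed. The errors
$e_u(k):=\hat x_u(k)-x_u$ vanish on $\V_r$, and for $u\in\V_b$ they
satisfy
\begin{equation}\label{eq:error}
 e_u(k+1)=a_{uu}(k)e_u(k)
   +\sum_{v\in\Nb_u(k)}a_{uv}(k)\bigl(e_v(k)+\epsilon_{u,v}(k)\bigr).
\end{equation}

\subsection{Convergence under Markovian switching}
We make the following assumptions.
\begin{itemize}
\item[(A1)] The process $\theta$ is a homogeneous Markov chain on
$\{1,\dots,N\}$ that is ergodic, meaning irreducible and aperiodic.
Its initial distribution is arbitrary.
\item[(A2)] The vector process $\beps$ is independent of $\theta$ and
wide sense stationary, with $\Exp[\beps(k)]=\gamma$ and
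$\Exp[\beps(k)\beps(l)^T]=\Gamma(k-l)$. The initial estimates have
finite second moments.
\item[(A3)] The weights do not depend on the estimates. From some
fixed time $k_0$ on, they are a fixed function of the current graph.
\end{itemize}
Let $\e(k):=[e_1(k),\dots,e_{n_b}(k)]^T$. We call $\e(k)$ \emph{mean
square convergent} if its mean $\Exp[\e(k)]$ and its correlation
$\Exp[\e(k)\e(k)^T]$ tend to limits $\bmu$ and $\Q$ that are the same
for all initial estimates. This is the notion described
in~\cite[Section 1.2]{LB}.

\begin{thm}\label{thm:main}
Under \textup{(A1)--(A3)}, the error $\e(k)$ is mean square convergent
if and only if
\begin{equation}\tag{C}\label{eq:C}
 \text{every connected component of $\hat\G$ contains a reference node.}
\end{equation}
In particular, connectivity of $\hat\G$ is always sufficient, and it
is necessary when there is one reference node. When~\eqref{eq:C}
holds, the limits do not depend on the initial distribution of
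$\theta$ or on the weights used before $k_0$, and $\bmu=0$ if
$\gamma=0$.
\end{thm}

\begin{rem}[Relation to the original statement]\label{rem:compare}
Condition~\eqref{eq:C} says that $\hat\G$ is connected once the
reference nodes are merged into one node. Theorem~\ref{thm:main}
therefore contains the sufficiency part of~\cite[Theorem 2]{LB} for
any number of reference nodes, and the necessity part for one
reference node. With several reference nodes that are not merged, the
necessity part is false. Section~\ref{sec:examples} shows this. It
also shows why the limits must be required to be independent of the
initial estimates, and why stationarity must be required of the noise
vector as a whole.
\end{rem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
By (A3), equation~\eqref{eq:error} can be written as
\begin{equation}\label{eq:system}
 \e(k+1)=J_{\theta(k)}\e(k)+B_{\theta(k)}\beps(k),\qquad k\ge k_0 .
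\end{equation}
Here $J_i$ and $B_i$ hold the coefficients of the errors and of the
noises when the graph is $\G_i$. We write $\|\cdot\|$ for the maximum
norm of a vector and for the induced norm of a matrix, which is its
largest absolute row sum. The matrices $J_i$ and $B_i$ are nonnegative
and have norm at most one. For $k\ge l\ge0$ put
\[
 \Phi(k,l):=J_{\theta(k-1)}\cdots J_{\theta(l)},\qquad \Phi(l,l):=I,
\]
so that $\|\Phi(k,l)\|\le1$. Let $\Exp_i$ denote expectation when
$\theta(0)=i$.

The two facts we need about a finite ergodic chain are that it almost
surely visits every state infinitely often, and that the law of
$\theta(k)$ tends to the stationary law $\pi$. Both hold for every
initial distribution~\cite[Chapter 1]{Norris}.

\begin{lem}\label{lem:decay}
Under \textup{(A1)} and~\eqref{eq:C}, there are an integer $T\ge1$ and
a number $\lambda\in(0,1)$ such that, for every initial distribution
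of $\theta$,
\[
 \Exp\|\Phi(l+m,l)\|^2\le\lambda^{\lfloor m/T\rfloor},\qquad l,m\ge0 .
\]
\end{lem}

\begin{proof}
For $u\in\V_b$ let $y_u(k)\in[0,1]$ be the $u$-th row sum of
$\Phi(k,0)$, and for $u\in\V_r$ let $y_u(k):=0$. Put
$S(k):=\{u\in\V: y_u(k)<1\}$, a set that contains $\V_r$. For
$u\in\V_b$, the number $y_u(k+1)$ is an average, with positive
coefficients, of the numbers $y_v(k)$ for $v\in\Nb_u(k)\cup\{u\}$.
Hence
\begin{center}
 $S(k+1)$ contains $S(k)$ and all of its neighbors in $\G(k)$.
\end{center}
So $S(k)$ is eventually equal to a fixed set $S$. Almost surely every
graph occurs infinitely often, and then no edge of $\hat\G$ leaves
$S$. By~\eqref{eq:C}, $S=\V$. Thus, from every initial state, almost
surely $\|\Phi(k,0)\|<1$ for all large $k$. This norm never exceeds
one and there are finitely many states, so we can choose $T$ and
$\lambda\in(0,1)$ with
\[
 \Exp_i\|\Phi(T,0)\|^2\le\lambda,\qquad i=1,\dots,N.
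\]
Now cut $\Phi(l+m,l)$ into $\lfloor m/T\rfloor$ consecutive blocks
$\Phi(t+T,t)$ and a remainder of norm at most one. Given
$\theta(0),\dots,\theta(t)$, the earlier blocks are known, and by the
Markov property $\|\Phi(t+T,t)\|^2$ has conditional mean at most
$\lambda$. The bound follows by induction on the number of blocks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(Sufficiency)} Solving~\eqref{eq:system} gives
\begin{equation}\label{eq:solution}
 \e(k)=\Phi(k,k_0)\e(k_0)+\sum_{r\ge0}\z_r(k),
\end{equation}
where $\z_r(k):=0$ for $r\ge k-k_0$, and otherwise
\[
 \z_r(k):=H_r(k)\,\beps(k-1-r),\qquad
 H_r(k):=\Phi(k,k-r)B_{\theta(k-1-r)}.
\]
Let $\sigma^2:=\tr\Gamma(0)$. Since $H_r(k)$ is independent of the
noise, Lemma~\ref{lem:decay} gives
\begin{equation}\label{eq:bound}
 \bigl(\Exp\|\z_r(k)\|^2\bigr)^{1/2}\le
 b_r:=\sigma\lambda^{\lfloor r/T\rfloor/2}\quad\text{for all }k\ge k_0,
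 \qquad\text{and}\qquad \sum_{r\ge0} b_r<\infty .
\end{equation}
Fix $r$ and $s$. For all large $k$, independence also gives
\[
 \Exp[\z_r(k)]=\Exp[H_r(k)]\,\gamma,\qquad
 \Exp[\z_r(k)\z_s(k)^T]=\Exp[H_r(k)\,\Gamma(s-r)\,H_s(k)^T].
\]
Each right side is the expectation of a fixed function of the last
$\max(r,s)+1$ states before time $k$. The joint law of these states
converges, because the law of the earliest one tends to $\pi$. So both
expressions have limits, which we call $\bmu_r$ and $\Q_{rs}$.
By~\eqref{eq:bound} and Cauchy--Schwarz, their entries are bounded in
absolute value by $b_r$ and $b_rb_s$, uniformly in $k$. By dominated
convergence for series, the mean and correlation of $\sum_r\z_r(k)$
tend to
\begin{equation}\label{eq:limits}
 \bmu=\sum_{r\ge0}\bmu_r,\qquad \Q=\sum_{r,s\ge0}\Q_{rs}.
\end{equation}

It remains to discard the first term of~\eqref{eq:solution}.
By~\eqref{eq:error}, $\|\e(k+1)\|\le\|\e(k)\|+\|\beps(k)\|$ for every
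$k$, so $\e(k_0)$ is square integrable. The norm $\|\Phi(k,k_0)\|$ is
at most one, and it tends to zero in probability by
Lemma~\ref{lem:decay}. Dominated convergence gives
$\Phi(k,k_0)\e(k_0)\to0$ in $L^2$. The other term
of~\eqref{eq:solution} is bounded in $L^2$ by~\eqref{eq:bound}, so the
mean and correlation of $\e(k)$ also have the
limits~\eqref{eq:limits}. These involve only $J_i$, $B_i$, $p_{ij}$,
$\gamma$ and $\Gamma$, and $\bmu=0$ if $\gamma=0$.

\textbf{(Necessity)} Suppose a component $U$ of $\hat\G$ contains no
reference node. Add $1$ to the initial estimate of every node in $U$.
All neighbors of these nodes lie in $U$, and their coefficients
in~\eqref{eq:error} add up to one. By induction, $e_u(k)$ increases by
exactly $1$ for every $u\in U$ and every $k$. The means in the two
runs therefore cannot have the same limit.
\end{proof}

\section{Examples}\label{sec:examples}
In these examples the graph is fixed ($N=1$) and all weights equal
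one.

\subsection{Disconnected networks}
Let the graph consist of two disjoint edges, each with one reference
endpoint. It is disconnected, but it satisfies~\eqref{eq:C}, so the
error is mean square convergent. This is why reference nodes have to
be merged in the necessity statement.

Next take one reference node, one other node, and no edge. The error
never changes, so its moments converge for each initial estimate.
The wording of the definition in~\cite[Section 3.2]{LB} asks only for
this. Necessity thus depends on the further requirement, made
in~\cite[Section 1.2]{LB} and here, that the limits be independent of
the initial estimates.

\subsection{Correlated noise}
Let node $1$ be adjacent to the reference nodes $2$ and $3$. Let
$\xi_k$ be i.i.d.\ with mean $0$ and variance $1$, and put
$\epsilon_{1,2}(k)=\xi_k$ and $\epsilon_{1,3}(k)=(-1)^k\xi_k$. Each of
these sequences is wide sense stationary, but the pair is not. If
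$e_1(0)=0$, then
\[
 9\Exp[e_1(k+1)^2]=\Exp[e_1(k)^2]+\bigl(1+(-1)^k\bigr)^2,
\]
so the second moment has no limit. Stationarity of each edge noise
separately is therefore not enough.

Finally, take a single edge with one reference endpoint, so that
$H_r(k)=2^{-r-1}$. Let $\gamma=0$ and $\Gamma(0)=1$.
Formula~\eqref{eq:limits} gives $\Q=1/3$ if the noise is white, and
$\Q=1$ if it is one random variable repeated at all times. So a
formula for $\Q$ in terms of $\gamma$ and $\Gamma(0)$ alone, such as
the one in~\cite[Lemma 6]{LB}, needs an assumption on the correlation
in time. The appendix derives that formula for uncorrelated noise.

\section{Summary}
Under (A1)--(A3), the estimation error is mean square convergent
exactly when every node is joined to a reference node in the union
graph. Along almost every path of the chain, the set of nodes reached
from the references grows until it is the whole network. The Markov
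property turns this into a geometric bound on the influence of old
measurements, and convergence of the chain to its stationary law
handles the recent ones. Only the nodes' self-weights $w_{uu}$ are
needed to keep the set from shrinking; the probabilities $p_{ii}$ play
no role. We have not tried to find the best constants $T$ and
$\lambda$.

\appendix
\section{Linear equations for the limits}
The following equations are those of~\cite[Lemma 6]{LB}, written
without Kronecker products. The recursions behind them are the usual
ones for jump linear systems~\cite{CFM}.

\begin{prop}\label{prop:formulas}
Assume \textup{(A1)--(A3)} and~\eqref{eq:C}. The equations
\begin{align}
 q_j&=\sum_i p_{ij}\bigl(J_iq_i+\pi_iB_i\gamma\bigr),\label{eq:q}\\
 Q_j&=\sum_i p_{ij}\bigl(J_iQ_iJ_i^T+J_iq_i\gamma^TB_i^T
      +B_i\gamma q_i^TJ_i^T+\pi_iB_i\Gamma(0)B_i^T\bigr),\label{eq:Q}
\end{align}
for $j=1,\dots,N$, have a unique solution $q_j\in\R^{n_b}$,
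$Q_j\in\R^{n_b\times n_b}$, and $\bmu=\sum_jq_j$. If the noise is
uncorrelated in time, that is, $\Gamma(t)=\gamma\gamma^T$ for $t\ne0$,
then also $\Q=\sum_jQ_j$.
\end{prop}

\begin{proof}
Define linear maps on $N$-tuples of vectors and of matrices by
$(\mathcal Cx)_j:=\sum_ip_{ij}J_ix_i$ and
$(\mathcal DX)_j:=\sum_ip_{ij}J_iX_iJ_i^T$. Summing over paths of the
chain gives
\[
 (\mathcal C^mx)_j=\sum_i\Exp_i\bigl[\Phi(m,0)x_i\,1_{\theta(m)=j}\bigr],
 \qquad
 (\mathcal D^mX)_j=\sum_i\Exp_i\bigl[\Phi(m,0)X_i\Phi(m,0)^T\,
   1_{\theta(m)=j}\bigr].
\]
Both tend to zero by Lemma~\ref{lem:decay}. So $\mathcal C$ and
$\mathcal D$ have spectral radius less than one,
and~\eqref{eq:q}--\eqref{eq:Q} have a unique solution.

By Theorem~\ref{thm:main}, we may compute the limits with $k_0=0$,
$\e(0)=0$ and $\theta(0)$ distributed as $\pi$. Put
$q_j(k):=\Exp[\e(k)1_{\theta(k)=j}]$ and
$Q_j(k):=\Exp[\e(k)\e(k)^T1_{\theta(k)=j}]$. Given the whole chain,
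$\e(k)$ is a linear function of $\beps(0),\dots,\beps(k-1)$ whose
coefficients depend only on $\theta(0),\dots,\theta(k-1)$. Hence,
by~\eqref{eq:system} and the Markov property, $q_j(k+1)$ is the right
side of~\eqref{eq:q} evaluated at the $q_i(k)$. For uncorrelated noise
we also have
$\Exp[\e(k)\beps(k)^T\mid\theta]=\Exp[\e(k)\mid\theta]\gamma^T$. Then,
in the same way, $Q_j(k+1)$ is the right side of~\eqref{eq:Q}
evaluated at the $q_i(k)$ and $Q_i(k)$. A stable linear recursion with
a convergent input converges, so $q_j(k)\to q_j$ and, for uncorrelated
noise, $Q_j(k)\to Q_j$. Summing over $j$ completes the proof.
\end{proof}

\end{document}
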